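# Reward Biasing Without Identifiability: RBMLE Attains the Minimax Regret of Smooth Parametric Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward-biased maximum likelihood estimate (RBMLE) was invented to control systems whose parameters cannot be identified in closed loop. Its finite-time guarantees, however, have required special structure or an assumed bound on a complexity measure. We show that smoothness in the parameter is enough, and that it determines the minimax regret. Consider any controlled process whose one-step laws are $s$-smooth functions of a $d$-dimensional parameter, and whose relative value functions have span at most $H$. The states, the actions and the dependence on the past are arbitrary, and neither identifiability nor excitation is assumed. With probability $1-\delta$, RBMLE has regret
$$O\Big((HT)^{\frac{s+d}{2s+d}}\,\big(\log (T/\delta)\big)^{\frac{s}{2s+d}}\Big).$$
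It tunes its own bias and does not use $s$, $d$ or $T$. For $\delta\le 1/T$, whenever this bound is below $T$, we prove a lower bound of the same order in $T$, $H$ and $\delta$, already for Markov decision processes with two actions. The same algorithm has regret $T^{1/2+o(1)}$ on every infinitely smooth family. We also find the exact regret exponent of every polynomial bias-growth rate.

## 1. Introduction

A controller that does not know the parameter $\theta^0$ of its system can estimate it by maximum likelihood and act as if the estimate were correct (Mandl, 1974). The weakness of this rule is that the data come from the controller's own actions. The estimate may settle on a wrong parameter that predicts those data perfectly and recommends a poor control law (Borkar & Varaiya, 1979).

Kumar & Becker (1982) saw that such a parameter never promises more reward than the true one. They therefore tilted the likelihood toward parameters that promise more. Write $\ell_t$ for the log-likelihood and $J(\theta)$ for the optimal average reward under $\theta$. In the form used here, their estimate is
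$$\widehat\theta_t\in\operatorname*{argmax}_{\theta\in\Theta}\ \{\ell_t(\theta)+\alpha(t)J(\theta)\},\tag{1}$$
and the controller applies the law that is optimal for $\widehat\theta_t$. The method can be written down for any parametric family and needs no probing signal. Its classical guarantee is regret $o(T)$.

Liu et al. (2020) began the finite-time theory. They proved logarithmic regret for finite-armed bandits, showed how much depends on the bias-growth rate $\alpha(t)$, and proposed RBMLE as a general approach to decision making. Later analyses treat particular model classes, or assume that an eluder-type complexity is small. At the generality for which (1) was designed, three questions remain.

1. What regret is achievable if all we know is that the system depends smoothly on finitely many parameters? Treating a grid of control laws as bandit arms gives the exponent $(1+d)/(2+d)$, and makes no use of smoothness beyond the Lipschitz property.
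2. Does RBMLE achieve the best possible regret?
3. How fast should $\alpha(t)$ grow, and can the algorithm find that rate itself?

This paper answers all three. Throughout, put
$$a:=\frac{s+d}{2s+d}.$$

1. **The minimax regret.** For $s$-smooth families with $d$ parameters and span $H$, the minimax regret at confidence $1-\delta$ is of order $\min\{T,(HT)^a(\log\frac1\delta)^{1-a}\}$ for all $\delta\le\min\{2^{-9},1/T\}$. There is no logarithmic gap (Corollary 1).
2. **RBMLE attains it with a self-tuned bias.** The bias is inversely proportional to a running measure of how far the rewards have fallen short of the estimates' promises (Proposition 3).
3. **The effect of the bias-growth rate.** With $\alpha(t)=t^\beta$, the worst-case regret exponent is exactly $\max\{1-\beta,(d+\beta s)/(d+s)\}$. The only optimal choice is $\beta=s/(2s+d)$ (Proposition 2).

The main idea is to measure exploration in the parameter space. An estimate that fails to deliver its promise leaves behind a smooth function of $\theta$. This function is large at the failed estimate and small at every parameter that fits the data. We prove that a smooth class admits only $O(\gamma^{-d/s})$ successive refutations of size $\gamma$, wherever in the state and action spaces they occur.

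## 2. Problem Setup

At time $t$ the controller has the history $\mathcal H_{t-1}=(u_1,y_1,\dots,u_{t-1},y_{t-1})$ and chooses an action $u_t$. Put $z_t=(\mathcal H_{t-1},u_t)$. The controller then observes $y_t$, which has density $p_{\theta^0}(\cdot\mid z_t)$ with respect to a $\sigma$-finite measure $\nu$. It receives the reward $r_t=r(\mathcal H_t)\in[0,1]$. The function $r$ and the family $\{p_\theta:\theta\in\Theta\}$ are known, while $\theta^0\in\Theta$ is unknown.

The set $\Theta$ is any subset of $[0,1]^d$, and the action and observation spaces are any Borel spaces. All functions, suprema and selections are assumed measurable. Write $P^z_\theta f=\int f(y)p_\theta(y\mid z)\,\nu(dy)$. Bandits and Markov decision processes (MDPs) are special cases.

**Assumption 1 (bounded span).** There is $H\ge1$ such that each $\theta\in\Theta$ has a number $J(\theta)\in[0,1]$ and a function $v_\theta$ from histories to $[0,H]$ with
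$$J(\theta)+v_\theta(\mathcal H)=\max_u\ P_\theta^{(\mathcal H,u)}\big[(r+v_\theta)(\mathcal H,u,\cdot)\big]\quad\text{for every history }\mathcal H.\tag{2}$$
We denote a maximizing action by $\phi_\theta(\mathcal H)$.

This is the usual average-reward optimality equation. It implies that the best expected reward over $T$ steps is within $H$ of $TJ(\theta^0)$. The *regret* is
$$\mathcal R(T):=TJ(\theta^0)-\sum_{t=1}^T r_t .$$

Fix $s>0$ and let $q=\lceil s\rceil-1$. For $g:[0,1]^d\to\mathbb R$, let $\|g\|_s$ be the smallest number that bounds both the partial derivatives of orders $0,\dots,q$ and the $(s-q)$-Hölder constants of those of order $q$. Distances are measured in the maximum norm.

**Assumption 2 (smoothness in the parameter).** There is $L\ge1$ such that, for every $z$:

(i) for each $f$ with values in $[0,1]$, the map $\theta\mapsto P^z_\theta f$ extends from $\Theta$ to a function $g$ on $[0,1]^d$ with $\|g\|_s\le L$;

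(ii) for each cube $Q$ of side $\sigma\le1$ that meets $\Theta$, $\ \int\sup_{\theta\in\Theta\cap Q}p_\theta(y\mid z)\,\nu(dy)\le1+L\sigma^{s\wedge1}$.

Part (ii) is the customary envelope condition for maximum likelihood. For a finite observation space it follows from (i) after enlarging $L$.

A family satisfying both assumptions is called an *$(s,d,L,H)$-family*. No regularity in $z$ is required. The laws $\phi_\theta$ may be discontinuous in $\theta$, and distinct parameters may be indistinguishable under some or all control laws. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,d,L)$.

## 3. The RBMLE Policy for Smooth Families and its Properties

### 3.1. The RBMLE Policy

Fix $\delta\in(0,1)$ and put $\lambda(t)=4\log(2(t+1)/\delta)$. The policy keeps an estimate until its promise is refuted or the elapsed time has doubled.

> **Algorithm 1: RBMLE.** Input: $H$, $\delta$, and a rule for the biases $\alpha_k>0$.
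>
> Set $t_1=0$. For each epoch $k=1,2,\dots$:
>
> 1. Put $\lambda_k=\lambda(t_k)$ and $\ell_{t_k}(\theta)=\sum_{t\le t_k}\log p_\theta(y_t\mid z_t)$.
> 2. Choose $\theta_k$ to maximize $\ell_{t_k}(\theta)+\alpha_kJ(\theta)$ over $\Theta$. If there is no maximizer, come within $1$ of the supremum.
> 3. Apply $\phi_{\theta_k}$. After $n$ steps, the *shortfall* is $X_k(n)=nJ(\theta_k)-\sum_{t=t_k+1}^{t_k+n}r_t$.
> 4. Stop at the first $n\ge1$ with $X_k(n)>17\sqrt{H\lambda_kn}$ or $n=t_k+1$. Call it $n_k$, and set $t_{k+1}=t_k+n_k$.

An epoch *fails* if the first condition in Step 4 holds at its end. Define
$$w_k=\sqrt{H\lambda_kn_k},\qquad \gamma_k=\frac{w_k}{n_k},\qquad S(t)=\sum_{k:\,t_{k+1}\le t}w_k .$$
The shortfall grows by at most one per step, so
$$X_k(n)\le18\sqrt{H\lambda_kn}\qquad(1\le n\le n_k).\tag{3}$$
In a failing epoch $n_k\ge X_k(n_k)>17w_k$, and hence
$$H\lambda_k\le w_k\le n_k .\tag{4}$$

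### 3.2. Properties of the RBMLE Policy

The following lemmas hold for every rule that chooses $\alpha_k$ from the past. All proofs are in the appendices. Let
$$\mathsf h_t(\theta)=\int\Big(\sqrt{p_\theta(y\mid z_t)}-\sqrt{p_{\theta^0}(y\mid z_t)}\Big)^2\nu(dy),\qquad \mathcal D_k(\theta)=\sum_{t=t_k+1}^{t_{k+1}}\mathsf h_t(\theta).$$
Thus $\mathcal D_k(\theta)$ measures the evidence against $\theta$ gathered in epoch $k$.

**Lemma 1.** *Fix $t\ge0$. With probability at least $1-\delta/(4(t+1)^3)$, if an epoch $k$ has $t_k=t$, then*
$$0\le\sum_{j<k}\mathcal D_j(\theta_k)\le C\lambda_k+\alpha_k\big(J(\theta_k)-J(\theta^0)\big).\tag{5}$$

In particular, $J(\theta_k)\ge J(\theta^0)-C\lambda_k/\alpha_k$. The next lemma describes what a failure teaches.

**Lemma 2.** *Fix $t\ge0$. With probability at least $1-\delta/(4(t+1)^3)$, if an epoch $k$ has $t_k=t$ and fails, then:*

*(i) $J(\theta_k)-J(\theta^0)\le33\gamma_k$;*

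*(ii) there is a function $g_k$ on $[0,1]^d$ with $\|g_k\|_s\le4HL$ and $g_k(\theta_k)\ge\gamma_k$ such that, for all $\theta\in\Theta$ and $x\in(0,1]$,*
$$\mathcal D_k(\theta)\le x^2\lambda_k\quad\Longrightarrow\quad|g_k(\theta)|\le19x\gamma_k .$$

The third lemma is deterministic, and it is the source of the exponent.

**Lemma 3.** *There are $\kappa\in(0,1)$ and $C$, depending only on $(s,d)$, with the following property. Let $0<\gamma\le1$ and $x_1,\dots,x_n\in[0,1]^d$. Let $g_1,\dots,g_n$ satisfy*
$$\|g_i\|_s\le1,\qquad|g_i(x_i)|\ge\gamma,\qquad|g_i(x_l)|\le\kappa\gamma\ \text{ for } l>i .$$
*Then $n\le C\gamma^{-d/s}$.*

**Remark 1.** For $s>1$ the points need not be $c\gamma^{1/s}$-separated, so Lemma 3 is not a packing bound. Taylor expansion limits each cube of that size to $O(\log(2/\gamma))$ points. The logarithm disappears from the total because crowding a cube requires a function that is large on it. Such a function excludes later points from most of the neighboring cubes.

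Together, the three lemmas bound the cost of exploration. Let $\mathcal G(x)$ be the event that the conclusions of Lemmas 1 and 2 hold for all $t\ge x$. Then
$$\mathbb P(\mathcal G(0)^c)\le\delta,\qquad\mathbb P(\mathcal G(x)^c)\le x^{-2}\quad(x\ge1).\tag{6}$$

**Lemma 4.** *Let $T\ge1$ and $\lambda=\lambda(T)$. On $\mathcal G(\sqrt T)$, for all $\bar\alpha,\gamma>0$,*
$$\sum_{k:\ t_{k+1}\le T,\ \alpha_k\le\bar\alpha}w_k\ \le\ C\Big[\sqrt{H\lambda T}+\gamma T+H\Big(\frac H\gamma\Big)^{d/s}\Big(\bar\alpha+\frac\lambda\gamma\Big)\Big].$$

## 4. Regret Analysis of the RBMLE Algorithm

### 4.1. How the Bias-Growth Rate Determines the Regret

First let $\alpha_k=\alpha(t_k+1)$ for a fixed positive nondecreasing function $\alpha$.

**Proposition 1.** *For every $(s,d,L,H)$-family, with probability at least $1-\delta$, for all $T\ge1$ and $\gamma>0$,*
$$\mathcal R(T)\le C\Big[\sum_{t=1}^T\frac{\lambda}{\alpha(t)}+\gamma T+H\Big(\frac H\gamma\Big)^{d/s}\Big(\alpha(T)+\frac\lambda\gamma\Big)+\sqrt{H\lambda T}\Big],\qquad\lambda=\lambda(T).$$
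*The bound also holds for $\mathbb E\mathcal R(T)$, and it holds almost surely for all large $T$.*

Consequently RBMLE is almost surely average-reward optimal whenever $\alpha(t)/\log t\to\infty$ and $\alpha(t)/t\to0$. Within this range, the cost of too little bias and the cost of too much are both real.

**Proposition 2.** *Let $\alpha(t)=t^\beta$ with $0<\beta<1$, and put*
$$e(\beta)=\max\Big\{1-\beta,\ \frac{d+\beta s}{d+s}\Big\}.$$
*For large $T$, the supremum of $\mathbb E\mathcal R(T)$ over all $(s,d,L,H)$-families and all $\theta^0$ lies between $cT^{e(\beta)}$ and $CT^{e(\beta)}\log T$. Here the constants may also depend on $H,\beta,\delta$.*

The function $e$ has its unique minimum at $\beta=s/(2s+d)$, where it equals $a$.

### 4.2. RBMLE with Adaptive Choice of the Bias

The best schedule depends on the smoothness, but the policy can find it from its own record. By (3), $18S(t)$ bounds the total shortfall of the completed epochs. Set
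$$\alpha_1=1,\qquad\alpha_k=\frac{\lambda_k}{S(t_k)/t_k}\quad(k\ge2).\tag{7}$$
The bias is low when the estimates have promised too much, and it rises as their promises are kept. The next proposition is the main result.

**Proposition 3.** *For every $(s,d,L,H)$-family and every $\theta^0\in\Theta$, Algorithm 1 with (7) satisfies, with probability at least $1-\delta$,*
$$\mathcal R(T)\le C\,(HT)^{\frac{s+d}{2s+d}}\Big(\log\frac{2(T+1)}\delta\Big)^{\frac s{2s+d}}\qquad\text{for all }T\ge1 .$$
*The bound also holds for $\mathbb E\mathcal R(T)$, and it holds almost surely for all large $T$.*

**Remark 2.** The policy never uses the coordinates of $\theta$. It therefore obeys the bound for every smooth parametrization of the family at once. It also does not use the constant in (5), which a likelihood confidence set would need in order to choose its radius.

### 4.3. A Matching Lower Bound

**Proposition 4.** *(i) Let $T\ge1$, $H\ge1$ and $0<\delta\le2^{-9}$. There is an $(s,d,1,H)$-family of finite MDPs with two actions on which every policy has, for some $\theta^0$,*
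$$\mathbb P\Big(\mathcal R(T)\ge c\min\big\{T,(HT)^a(\log\tfrac1\delta)^{1-a}\big\}\Big)>\delta .$$
*For $\delta=2^{-9}$, the same $\theta^0$ gives $\mathbb E\mathcal R(T)\ge c\min\{T,(HT)^a\}$.*

*(ii) There is a single $(s,d,1,1)$-family of Bernoulli bandits on which every policy has $\sup_{\theta^0}\mathbb E\mathcal R(T)\ge cT^a(\log T)^{-2s}$ for all $T\ge2$.*

The policies here may be randomized and may know $T$ and $\delta$. Part (ii) shows that the exponent does not come from letting the family vary with $T$.

For a given family, consider the smallest regret level that some policy guarantees with probability $1-\delta$ for every $\theta^0$. Let $\mathcal R^*(T,H,\delta)$ be the supremum of this level over all $(s,d,L,H)$-families.

**Corollary 1.** *For all $T\ge1$, $H\ge1$ and $\delta\le\min\{2^{-9},1/T\}$,*
$$c\ \le\ \frac{\mathcal R^*(T,H,\delta)}{\min\{T,\ (HT)^{a}(\log\frac1\delta)^{1-a}\}}\ \le\ C,$$
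*and RBMLE with (7) attains this order.*

### 4.4. Infinitely Smooth Families and Nonlinear Systems

**Corollary 2.** *Suppose that Assumption 1 holds, and that Assumption 2 holds for every $s$, with $L$ depending on $s$. Then RBMLE with (7) has $\mathcal R(T)\le T^{1/2+o(1)}$, almost surely and in expectation.*

**Corollary 3.** *Consider the system*
$$x_t=F_\theta(x_{t-1},u_t)+\xi_t\in\mathbb R^m,$$
*with observed state, independent standard Gaussian noise, any finite action set, and any measurable reward $r(x_{t-1},u_t,x_t)\in[0,1]$. Suppose that every coordinate of $\theta\mapsto F_\theta(x,u)$ has $\|\cdot\|_s\le B$, uniformly in $(x,u)$. Then Proposition 3 applies, with $H$ depending only on $(m,B)$ and $L$ only on $(m,B,s,d)$.*

The dynamics may be discontinuous in the state, and the exponent does not depend on $m$. For example, $F_\theta$ may be a $\tanh$ network of any fixed architecture with bounded weights, applied to bounded features of $(x,u)$. The weights need not be identifiable, and the regret is at most $T^{1/2+o(1)}$.

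## 5. Related Work

**Reward biasing.** The average-reward optimality of RBMLE was extended to broader classes of systems by Borkar (1990) and Campi & Kumar (1998), among others. After Liu et al. (2020), finite-time bounds were obtained for linear bandits (Hung et al., 2021) and finite MDPs (Mete et al., 2021). Lee & Oh (2025) obtain near-minimax regret in tabular MDPs with a bonus of the same inverse-count shape as the Gaussian RBMLE index. Feel-good Thompson sampling (Zhang, 2022) is a randomized relative of (1). The Maximize-to-Explore method (Z. Liu et al., 2023) includes (1) for episodic problems, and bounds its regret by a generalized eluder coefficient.

**General complexity measures.** Russo & Van Roy (2013), Jiang et al. (2017) and Foster et al. (2021) bound the cost of learning by a complexity of the model class. He et al. (2024) do so for average reward. Their paper and that of Z. Liu et al. (2023) are the closest to our upper bound. These theories leave the complexity to be evaluated for each class. Lemma 3 evaluates an eluder-type dimension, to within a constant, from parameter smoothness alone. To our knowledge, neither this evaluation nor the rate in Corollary 1 has been published.

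**Parametric control.** Graves & Lai (1997) and Gopalan & Mannor (2015) obtain instance-dependent logarithmic regret with finitely many control laws. Abbasi-Yadkori & Szepesvári (2015) treat smoothly parametrized systems under a concentration assumption on the posterior. J. Wang et al. (2025) use excitation conditions. Li (2026) removes excitation and identifiability for nonlinearly parametrized systems, but studies certainty-equivalent minimum-variance tracking rather than general rewards.

**Smoothness in states or actions.** The exponent $(s+d)/(2s+d)$ also appears for continuum-armed bandits (Kleinberg, 2004; Y. Liu et al., 2021), where local polynomial approximation is an established tool. There $s$ and $d$ describe the reward as a function of the *action*. Ortner & Ryabko (2012) similarly assume regularity in the state. Our assumptions concern the parameter, so these upper bounds do not apply to our setting.

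**Sources of the techniques.** Lemma 1 rests on the standard Hellinger bound for likelihood ratios (van de Geer, 2000). Ending an epoch by a test on the collected reward follows Maillard et al. (2013). Lemma 2 adapts the total-variance method (Azar et al., 2017), which Z. Wang et al. (2025) combine with maximum likelihood. The first step of Lemma 3 is a volume argument in the manner of Jiang et al. (2017). The coloring in Lemma 4 is a version of the counting argument of Russo & Van Roy (2013). The lower bound combines bump functions with a variant of the slowly switching chain of Jaksch et al. (2010).

## 6. Concluding Remarks

Under bounded span, the worst-case cost of adaptive control without identifiability is governed by the number of parameters and the smoothness with which they enter. RBMLE pays this cost and no more, and it can choose its bias from the rewards that it observes.

The results have three limits. In expectation, a factor $(\log T)^{s/(2s+d)}$ remains between the upper and lower bounds. The constants may grow quickly with $s$ and $d$. Finally, the guarantees are statistical: we assume that (1) and (2) can be solved, and we make no claim about computation or empirical performance.

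# Appendix

## A. Proof of Lemma 1

The case $t=0$ follows from Step 2 of the algorithm, so let $t\ge1$. Define $\sigma$ by $L\sigma^{s\wedge1}=t^{-2}$. Cover $[0,1]^d$ by $M=\lceil1/\sigma\rceil^d$ cubes of side at most $\sigma$. Then $\log M\le C\lambda(t)$.

For a cube $Q$ that meets $\Theta$, put
$$\bar p=\sup_{\theta\in\Theta\cap Q}p_\theta,\qquad A_\tau=\int\sqrt{\bar p(y\mid z_\tau)\,p_{\theta^0}(y\mid z_\tau)}\,\nu(dy).$$
With the convention $0/0=0$, the product
$$\prod_{\tau\le t}\frac1{A_\tau}\sqrt{\frac{\bar p(y_\tau\mid z_\tau)}{p_{\theta^0}(y_\tau\mid z_\tau)}}$$
has expectation at most one. By Markov's inequality, all of these products are at most $Me^{\lambda(t)}$, except with probability $e^{-\lambda(t)}\le\delta/(4(t+1)^3)$.

Let $\theta\in\Theta\cap Q$. We have $\sqrt{\bar p}\le\sqrt{p_\theta}+\sqrt{\bar p-p_\theta}$, and $\int(\bar p-p_\theta)\,d\nu\le t^{-2}$ by Assumption 2(ii). The Cauchy–Schwarz inequality gives $A_\tau\le1-\mathsf h_\tau(\theta)/2+1/t$. Taking logarithms yields, for all $\theta\in\Theta$,
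$$\ell_t(\theta)-\ell_t(\theta^0)\le2\log M+2\lambda(t)+2-\sum_{\tau\le t}\mathsf h_\tau(\theta).$$
Step 2 of the algorithm gives $\ell_t(\theta_k)-\ell_t(\theta^0)\ge-\alpha_k(J(\theta_k)-J(\theta^0))-1$. The two inequalities imply (5). ∎

## B. Proof of Lemma 2

We use a form of Freedman's inequality. Let $\zeta_j$ be martingale differences with $\eta\zeta_j\le1$, where $\eta>0$. Then, with probability at least $1-e^{-\lambda}$,
$$\sum_{j\le m}\zeta_j\le\eta\sum_{j\le m}\mathbb E_{j-1}\zeta_j^2+\frac\lambda\eta\qquad\text{for all }m.\tag{8}$$
This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 5.** *Let $W_j\in[0,H]$ and $e_j\in[-1,1]$ be adapted. Let $H,\lambda\ge1$, and fix an integer $n\ge H\lambda$. Put*
$$\mu_j=\mathbb E_{j-1}[W_j-W_{j-1}+e_j],\qquad B_m=\sum_{j\le m}\max\{-\mu_j,0\},\qquad V_m=\sum_{j\le m}\operatorname{Var}_{j-1}(W_j+e_j).$$
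*With probability at least $1-2e^{-\lambda}$,*
$$V_m\le46Hn+8HB_m\quad(m\le n),\qquad-\sum_{j\le n}e_j\le2B_n+15\sqrt{H\lambda n}.$$

*Proof.* Let $\chi_j=\mathbb E_{j-1}(W_j-W_{j-1})^2$ and $U_m=\sum_{j\le m}\chi_j$. Expanding the square gives
$$\chi_j=\mathbb E_{j-1}W_j^2-W_{j-1}^2-2W_{j-1}\mathbb E_{j-1}[W_j-W_{j-1}].$$
The last term is at most $2H(1+\max\{-\mu_j,0\})$. Therefore
$$U_m\le H^2+\sum_{j\le m}\big(\mathbb E_{j-1}W_j^2-W_j^2\big)+2H(m+B_m).$$
The martingale differences in this sum are at most $H^2$. Their conditional variances are at most $\mathbb E_{j-1}(W_j^2-W_{j-1}^2)^2\le4H^2\chi_j$. By (8) with $\eta=1/(8H^2)$, their sum is at most $U_m/2+8H^2\lambda$. Since $H\lambda\le n$, we obtain $U_m\le22Hn+4HB_m$ for $m\le n$. The first claim follows from $V_m\le2U_m+2m$.

Next let $\zeta_j=\mathbb E_{j-1}[W_j+e_j]-(W_j+e_j)\le3H$. Then
$$-\sum_{j\le n}e_j=W_n-W_0-\sum_{j\le n}\mu_j+\sum_{j\le n}\zeta_j\le H+B_n+\sum_{j\le n}\zeta_j .$$
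Apply (8) with $\eta=\frac18\sqrt{\lambda/(Hn)}\le1/(8H)$. By the first claim, the last sum is at most $B_n+(\frac{46}8+8)\sqrt{H\lambda n}$. Finally, $H\le\sqrt{H\lambda n}$. ∎

Now condition on a history $\mathcal H_t$ at which epoch $k$ starts. Apply Lemma 5 with $\lambda=\lambda_k$, for each integer $n$ with $H\lambda_k\le n\le t+1$, to the two pairs
$$(W_j,e_j)=\big(v_{\theta_k}(\mathcal H_{t+j}),\ r_{t+j}-J(\theta_k)\big),\qquad(W_j,e_j)=\big(H-v_{\theta^0}(\mathcal H_{t+j}),\ J(\theta^0)-r_{t+j}\big).$$
Both pairs are defined for all $j$, whether or not the epoch has ended. The total exceptional probability is at most $4(t+1)e^{-\lambda_k}\le\delta/(4(t+1)^3)$. Outside this event, suppose that the epoch fails. By (4), we may use $n=n_k$.

**Part (i).** For the second pair, (2) gives $\mu_j\ge0$ whatever the actions are. Hence $\sum_{j\le n_k}(r_{t+j}-J(\theta^0))\le15w_k$. Adding (3) gives $n_k(J(\theta_k)-J(\theta^0))\le33w_k$.

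**Part (ii).** For $j\le n_k$, define
$$f_j(y)=(r+v_{\theta_k})(z_{t+j},y)\in[0,2H],\qquad G_j(\theta)=P_\theta^{z_{t+j}}f_j-P_{\theta^0}^{z_{t+j}}f_j .$$
By Assumption 2(i), $G_j$ extends to the cube with $\|G_j\|_s\le4HL$. The actions follow $\phi_{\theta_k}$, so (2) shows that the first pair has $\mu_j=-G_j(\theta_k)$.

Failure and Lemma 5 give $17w_k<2B_{n_k}+15w_k$, so $B_{n_k}>w_k$. Let $m$ be the first index with $B_m\ge w_k$. Then $B_m\le w_k+2H\le3n_k$ by (4), and so $V_m\le70Hn_k$. Define
$$g_k=\frac1{n_k}\sum_{j\le m:\ G_j(\theta_k)>0}G_j .$$
Then $\|g_k\|_s\le4HL$ and $g_k(\theta_k)=B_m/n_k\ge\gamma_k$.

For densities $p,p'$, we have $p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$. Take $p=p_\theta$ and $p'=p_{\theta^0}$, and integrate against $f_j$ centered at its mean under $\theta^0$. This gives
$$|G_j(\theta)|\le2\sqrt{\operatorname{Var}_{j-1}(W_j+e_j)\,\mathsf h_{t+j}(\theta)}+2H\,\mathsf h_{t+j}(\theta).$$
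If $\mathcal D_k(\theta)\le x^2\lambda_k$ with $x\le1$, then Cauchy–Schwarz and (4) yield
$$n_k|g_k(\theta)|\le2\sqrt{70Hn_k\,x^2\lambda_k}+2x^2H\lambda_k\le19xw_k .\qquad∎$$

## C. Proof of Lemma 3

**Proof sketch.** We divide the cube into cells on which each $g_i$ is nearly a polynomial. The number of points in a cell is at most logarithmic in the size of their functions on that cell. We then show that the functions are large in only a small fraction of the cells.

Write $\|g\|_Q=\sup_Q|g|$. Let $\mathcal P$ be the space of polynomials of degree at most $q$, and let $m=\dim\mathcal P$. We use three facts about a cube $Q\subset[0,1]^d$ of side $\sigma$.

- *Taylor's theorem.* If $\|g\|_s\le1$, then some $P\in\mathcal P$ has $\|g-P\|_Q\le A\sigma^s$, where $A=A(s,d)\ge1$.
- *Equivalence of norms on $\mathcal P$.* Each $P\in\mathcal P$ has Lipschitz constant at most $C\|P\|_Q/\sigma$ on $Q$.
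- *The Remez inequality* (Brudnyi & Ganzburg, 1973). If $P$ has degree at most $l$ and $E\subset Q$ has positive volume, then $\|P\|_Q\le(4d\operatorname{vol}Q/\operatorname{vol}E)^l\|P\|_E$.

The last fact, with $l=q+1$, shows that a nonzero $P\in\mathcal P$ satisfies
$$\operatorname{vol}\{x\in Q:|P(x)|\le\varepsilon\|P\|_Q\}\le4d\,\varepsilon^{1/(q+1)}\operatorname{vol}Q.\tag{9}$$

Set $\kappa=1/(24m)$. Let $\sigma$ be the largest power of $1/2$ with $A\sigma^s\le\kappa\gamma$. Then $\sigma^{-d}\le C\gamma^{-d/s}$. Divide $[0,1]^d$ into dyadic *cells* of side $\sigma$, and assign each $x_i$ to one cell $Q_i$ that contains it. Define
$$M_i=\|g_i\|_{Q_i}/\gamma,\qquad M_Q=\max\{M_i:Q_i=Q\}$$
for each occupied cell $Q$. Note that $1\le M_Q\le1/\gamma\le\sigma^{-s}$.

**Step 1: a cell $Q$ holds at most $m\log_2(M_Q/\kappa)$ points.** Relabel its points as $x_1,\dots,x_{n'}$, keeping their order. Let $P_i\in\mathcal P$ approximate $g_i/\gamma$ on $Q$ to within $\kappa$. Then
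$$|P_i(x_i)|\ge\tfrac12,\qquad|P_i(x_l)|\le2\kappa\ \ (l>i),\qquad\|P_i\|_Q\le2M_Q .$$
Let $K_1$ be the unit ball of the dual of $(\mathcal P,\|\cdot\|_Q)$, and put
$$K_{i+1}=\{\varphi\in K_i:|\varphi(P_i)|\le2\kappa\}.$$
These are symmetric convex bodies of dimension $m$. The functional $\varphi_i$ of evaluation at $x_i$ belongs to $K_i$.

Let $\tau=1/(2m)$. By symmetry and convexity, the four sets
$$(1-\tau)K_{i+1}+\omega\varphi_i,\qquad\omega\in\{\pm\tau,\pm\tau/3\},$$
lie in $K_i$. On the set indexed by $\omega$, the value $\varphi(P_i)$ differs from $\omega P_i(x_i)$ by less than $2\kappa=1/(12m)$. The four numbers $\omega P_i(x_i)$ are at least $1/(6m)$ apart, so the four sets are disjoint. Therefore
$$\operatorname{vol}K_i\ge4(1-\tau)^m\operatorname{vol}K_{i+1}\ge2\operatorname{vol}K_{i+1}.$$
Since $K_{n'+1}\supset(\kappa/M_Q)K_1$, it follows that $2^{n'}\le(M_Q/\kappa)^m$.

**Step 2: for each integer $j\ge0$, at most $C\sigma^{-d}2^{-j/(q+1)}$ cells have $M_Q\ge2^{j(s+1)}$.** Call these cells *high*. The claim is trivial for $j=0$. If $2^j\sigma>1$, there are no high cells, because $M_Q\le\sigma^{-s}$.

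Otherwise, consider a dyadic cube $R$ of side $2^j\sigma$ that contains a high cell. Let $i$ be the smallest index with $Q_i\subset R$ and $M_i\ge2^{j(s+1)}$. Choose $P\in\mathcal P$ with $\|g_i-P\|_R\le2^{js}\kappa\gamma$. Then $\|P\|_R\ge2^{j(s+1)}\gamma/2$.

Every other high cell in $R$ contains a point $x_l$ with $l>i$. At that point,
$$|P(x_l)|\le(1+2^{js})\kappa\gamma\le2^{js}\gamma/2\le2^{-j}\|P\|_R .$$
By the Lipschitz bound on $R$, $|P|\le C2^{-j}\|P\|_R$ on the whole of that cell. By (9), $R$ therefore contains at most
$$1+C2^{jd-j/(q+1)}\le C2^{jd-j/(q+1)}$$
high cells. Summing over the $(2^j\sigma)^{-d}$ choices of $R$ proves the claim.

**Step 3.** Group the occupied cells according to $2^{j(s+1)}\le M_Q<2^{(j+1)(s+1)}$. Steps 1 and 2 give
$$n\le C\sigma^{-d}\sum_{j\ge0}2^{-j/(q+1)}\,m\big((j+1)(s+1)+\log_2(1/\kappa)\big)\le C\gamma^{-d/s}.\qquad∎$$

## D. Proof of Lemma 4

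Three kinds of epochs are bounded directly.

- An epoch that does not fail has $n_k=t_k+1$. The lengths of successive such epochs at least double, so together they contribute at most $4\sqrt{H\lambda T}$.
- Failing epochs with $t_k<\sqrt T$ end by time $3\sqrt T$. By (4), they contribute at most $3\sqrt T$.
- Epochs with $\gamma_k\le\gamma$ contribute at most $\gamma T$.

The remaining epochs fail and have $t_k\ge\sqrt T$, so that $\lambda_k\ge\lambda/2$. For $\gamma'\in\{\gamma,2\gamma,4\gamma,\dots\}$, let $\mathcal K$ be the set of those with $\gamma'<\gamma_k\le2\gamma'$. By (4), it suffices to consider $\gamma'<1$.

Join $j<k$ in $\mathcal K$ by an edge if $|g_j(\theta_k)|>\kappa\gamma'$, where $g_j$ comes from Lemma 2 and $\kappa$ from Lemma 3. By Lemma 2(ii) with $x=\kappa/38$, an edge implies
$$\mathcal D_j(\theta_k)>(\kappa/38)^2\lambda/2 .$$
By Lemma 1 and Lemma 2(i),
$$\sum_{j<k}\mathcal D_j(\theta_k)\le C\lambda+66\bar\alpha\gamma' .$$
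So each $k$ has at most $C(1+\bar\alpha\gamma'/\lambda)$ earlier neighbors. Greedy coloring in time order splits $\mathcal K$ into at most $C(1+\bar\alpha\gamma'/\lambda)$ classes that contain no edges.

Within one class, apply Lemma 3 to the points $\theta_k$ and the functions $g_k/(4HL)$, at scale $\gamma'/(4HL)$. The class has at most $C(H/\gamma')^{d/s}$ members. Each member has $w_k=H\lambda_k/\gamma_k\le H\lambda/\gamma'$. Hence
$$\sum_{k\in\mathcal K}w_k\le CH\Big(\frac H{\gamma'}\Big)^{d/s}\Big(\frac\lambda{\gamma'}+\bar\alpha\Big).$$
Summing these geometric series over $\gamma'$ completes the proof. ∎

## E. Proof of Proposition 1

Let $k(t)$ be the epoch that contains step $t$. Write
$$J(\theta^0)-r_t=\big(J(\theta_{k(t)})-r_t\big)+\big(J(\theta^0)-J(\theta_{k(t)})\big).$$
Bound the sum of the first terms by (3), including the last, possibly incomplete, epoch. The second term is at most $1$, and on $\mathcal G(\sqrt T)$ Lemma 1 bounds it whenever $t_{k(t)}\ge\sqrt T$. At most $3\sqrt T$ steps belong to earlier epochs. Thus, for any bias rule, on $\mathcal G(\sqrt T)$,
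$$\mathcal R(T)\le18S(T)+21\sqrt{H\lambda T}+\sum_{t\le T:\ t_{k(t)}\ge\sqrt T}\min\Big\{1,\frac{C\lambda_{k(t)}}{\alpha_{k(t)}}\Big\}.\tag{10}$$

For a fixed schedule, Lemma 4 with $\bar\alpha=\alpha(T)$ bounds $S(T)$. Since $t_{k(t)}+1\ge\lceil t/2\rceil$, the last sum is at most $C\lambda\sum_{t\le T}1/\alpha(t)$. This proves the bound on $\mathcal G(\sqrt T)$.

The three forms of the statement follow from (6). For the expectation, use $\mathcal R(T)\le T$. For the almost sure statement, use that $\mathcal G(x)$ increases to an event of probability one. ∎

## F. Proof of Proposition 2

**Upper bound.** Let $\beta'=\max\{\beta,1-a\}$, and take $\gamma=T^{-(1-\beta')s/(s+d)}$ in Proposition 1. Both $\alpha(T)$ and $1/\gamma$ are at most $T^{\beta'}$, and
$$\gamma^{-d/s}T^{\beta'}=\gamma T=T^{(d+\beta's)/(d+s)}\le T^{e(\beta)}.$$
The remaining terms are $O(\lambda T^{1-\beta}+\sqrt{\lambda T})$.

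**Too little bias.** Let $\Theta=\{\theta^0,\theta^1\}$ consist of two opposite corners of the cube, and consider a two-armed Bernoulli bandit. Arm 0 has mean $1/2$ under both parameters. Arm 1 has mean $1/2+\gamma$ under $\theta^0$ and $1/4$ under $\theta^1$, where $\gamma=T^{-\beta}/4$. Assumption 1 holds with $v_\theta=0$. Linear interpolation in one coordinate verifies Assumption 2 with $L=1$.

The policy first pulls arm 1 and, with probability at least $1/4$, sees a zero. Then $\ell_1(\theta^1)-\ell_1(\theta^0)\ge\log(3/2)>\alpha(T)\gamma$. Pulls of arm 0 leave this difference unchanged, so the policy pulls arm 0 until time $T$. Hence $\mathbb E\mathcal R(T)\ge\gamma(T-1)/4$.

**Bump arms.** The following construction is also used in Appendix H. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in $(-\frac12,\frac12)^d$. To a cube with center $\theta^i$ and side $\sigma\le1$, attach the function
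$$b_i(\theta)=\eta\,\psi\big((\theta-\theta^i)/\sigma\big),\qquad0<\eta\le\tfrac12 .$$
Given $p\in(0,1]$, *arm $i$* emits $y=\pm1$ with probabilities $\frac p2(1\pm b_i(\theta))$, and $y=0$ otherwise.

We have $\|b_i\|_s\le C\eta\sigma^{-s}$. So there is $c_0=c_0(s,d)\le1$ such that $p\eta\le c_0\sigma^s$ implies $\|pb_i\|_s\le1/d$. This gives both parts of Assumption 2 with $L=1$. For $\eta$ below a constant, tile $[0,1]^d$ using the smallest dyadic $\sigma$ that satisfies $p\eta\le c_0\sigma^s$. The number $N$ of arms is then a power of two, and
$$N\ge8,\qquad c(p\eta)^{-d/s}\le N\le(p\eta)^{-d/s}.\tag{11}$$

**Too much bias.** Let $\beta\ge1-a$. Take $p=1$, reward $(1+y)/2$, and $\eta=c_1T^{-(1-\beta)s/(s+d)}$. Add an arm 0 with $b_0\equiv\eta/2$. Let $\Theta$ consist of the $N$ centers and the true parameter $\theta^0=0$. Then $J(\theta^i)-J(\theta^0)=\eta/4$ for $i\ge1$. The policy can select $\theta^0$ at time $t$ only if
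$$Z_t:=\sum_{i=1}^N\big(\ell_t(\theta^0)-\ell_t(\theta^i)\big)\ge N(t+1)^\beta\eta/4 .$$

Each step changes at most one term of $Z_t$, and $e^{Z_t-2\eta^2t}$ is a supermartingale because $1/(1-\eta^2)\le e^{2\eta^2}$. Also, $\eta^2T\ge1$ for large $T$. So with probability at least $1/2$, $Z_t<3\eta^2T$ for all $t\le T$.

By (11), $N(T/4)^\beta\eta/4\ge3\eta^2T$ if $c_1$ is small. Every step after $T/2$ lies in an epoch with $t_k+1\ge T/4$. On the above event, arm 0 is therefore never pulled between times $T/2$ and $T$. Hence $\mathbb E\mathcal R(T)\ge\eta T/16=cT^{(d+\beta s)/(d+s)}$. ∎

## G. Proof of Proposition 3

Fix $T$. Put $\lambda=\lambda(T)$ and $\rho(t)=(Ht)^a\lambda^{1-a}$. Since $1/2<a<1$,
$$\rho(t)\ge t\ \text{ if }Ht<\lambda,\qquad\rho(t)\ge\sqrt{H\lambda t}\ \text{ if }Ht\ge\lambda.\tag{12}$$
We show that $\mathcal R(T)\le C\rho(T)$ on $\mathcal G(T^{1/4})$. By (12), we may assume that $HT\ge\lambda$.

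**Step 1: $S(t)\le C\rho(t)$ whenever $\sqrt T\le t\le T$ and $Ht\ge\lambda$.** Consider the epochs completed by time $t$. Those with $S(t_k)\le\rho(t)$ form an initial segment. Their weights $w_k$ sum to at most $\rho(t)+\sqrt{H\lambda t}\le2\rho(t)$.

Put $\gamma=\rho(t)/t$. By (7), each of the other epochs has $\alpha_k\le\bar\alpha:=\lambda/\gamma$. Since $\sqrt t\ge T^{1/4}$, Lemma 4 applies at horizon $t$. The definition of $\rho$ gives
$$H(H/\gamma)^{d/s}\,\lambda/\gamma=\gamma t=\rho(t),$$
so these epochs contribute at most $C\rho(t)$.

**Step 2: the last sum in (10).** Let $\sqrt T\le t_k\le T$. By (7), Step 1 and (12),
$$\min\Big\{1,\frac{C\lambda_k}{\alpha_k}\Big\}=\min\Big\{1,\frac{CS(t_k)}{t_k}\Big\}\le\frac{C\rho(t_k)}{t_k}.$$
Every step $t$ of epoch $k$ has $t_k<t\le3t_k$, so $\rho(t_k)/t_k\le3\rho(t)/t$. Moreover, $\sum_{t\le T}\rho(t)/t\le\rho(T)/a$.

Substituting both steps into (10) gives $\mathcal R(T)\le C\rho(T)$. By (6), this holds for all $T$ with probability at least $1-\delta$, and almost surely for all large $T$. The complement of $\mathcal G(T^{1/4})$ adds at most $T\cdot T^{-1/2}\le\rho(T)$ to the expected regret. ∎

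## H. Proof of Proposition 4

**A common estimate.** Use bump arms with disjoint supports, and let $I_t$ be the arm that emits $y_t$. Put $x_0=0$. Let $x_t=y_t$ if $y_t\ne0$, and $x_t=x_{t-1}$ otherwise. The reward is $(1+x_t)/2$. Given the past and $I_t$,
$$\mathbb E[x_t]=(1-p)x_{t-1}+p\,b_{I_t}(\theta).\tag{13}$$
In both constructions below, $J(\theta)=(1+\max_ib_i(\theta))/2$.

Consider $N\ge8$ of the arms, with a common height $\eta$, and fix a policy. Let $\mathbb P_i$ be the law of the process under $\theta^i$. Let $\mathbb P_\circ$ be its law when all bumps are replaced by zero. Let $T_i$ count the steps $t\le T$ with $I_t=i$.

Some $i$ has $\mathbb E_\circ T_i\le T/N$. Under $\mathbb P_\circ$ the observations are independent and symmetric, whatever the policy does. By Markov's inequality, the event
$$\mathcal A=\Big\{\sum_{t\le T}x_t\le0,\ \ T_i\le4T/N\Big\}$$
therefore has $\mathbb P_\circ(\mathcal A)\ge1/4$.

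Let $Z=d\mathbb P_\circ/d\mathbb P_i$ at time $T$. Only steps with $I_t=i$ contribute to $Z$. Under $\mathbb P_\circ$, each contributes a factor with conditional mean $1+p\eta^2/(1-\eta^2)\le e^{2p\eta^2}$. Hence $\mathbb E_\circ[Ze^{-2p\eta^2T_i}]\le1$. By Cauchy–Schwarz, $\mathbb P_\circ(\mathcal A)^2\le\mathbb P_i(\mathcal A)\,\mathbb E_\circ[Z1_{\mathcal A}]$, so
$$\mathbb P_i(\mathcal A)\ge\tfrac1{16}\exp(-8p\eta^2T/N).\tag{14}$$

Under $\theta^i$ we have $\mathcal R(T)=\frac12(\eta T-\sum_tx_t)$, and (13) gives $\sum_t\mathbb E_ix_t\le\eta\,\mathbb E_iT_i$. Therefore
$$\mathcal R(T)\ge\frac{\eta T}2\ \text{ on }\mathcal A,\qquad\mathbb E_i\mathcal R(T)\ge\frac\eta2\,\mathbb E_i[T-T_i]\ge\frac{\eta T}4\,\mathbb P_i(\mathcal A).\tag{15}$$

**Part (i).** Let $\Lambda=\log(1/\delta)$ and $p=2/(H+1)\in[1/H,2/H]$. For a small constant $c_1$, put
$$\eta=c_1\min\Big\{1,\ \big(H^{1+d/s}\Lambda/T\big)^{s/(2s+d)}\Big\}.$$
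Take $\Theta=[0,1]^d$ and the $N=2^n$ arms of (11). Divide time into frames of $n$ steps. The actions are bits, and the bits of one frame spell the arm used throughout the next frame. The first frame uses arm 1. This is a finite MDP with two actions.

We check Assumption 1. Let $\Gamma_\theta(\mathcal H_t)$ be the minimum, over future actions, of
$$\sum_{\tau>t}\big(\max_ib_i(\theta)-b_{I_\tau}(\theta)\big).$$
The best arm can be reached within two frames, so $0\le\Gamma_\theta\le2n\eta$. By (13), the function
$$v_\theta(\mathcal H_t)=\frac{1-p}{2p}\,x_t-\frac12\Gamma_\theta(\mathcal H_t)+\text{constant}$$
solves (2) with $J(\theta)=(1+\max_ib_i(\theta))/2$. Its span is at most $(H-1)/2+n\eta$. By (11), $n\eta\le\frac ds\,\eta\log_2(H/\eta)$. This is at most $H/2$ for small $c_1$, because $\eta/H\le c_1$.

Again by (11),
$$\frac{8p\eta^2T}N\le\frac{C\eta^{2+d/s}\,T}{H^{1+d/s}}\le Cc_1^{2+d/s}\Lambda\le\frac\Lambda2$$
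for small $c_1$. So (14) gives $\mathbb P_i(\mathcal A)\ge\sqrt\delta/16>\delta$. Since $\eta T=c_1\min\{T,(HT)^a\Lambda^{1-a}\}$, both claims follow from (15).

**Part (ii).** Take $p=1$ and $\Theta=[0,1]^d$, and let the action be the arm itself. Choose disjoint cubes of side $j^{-2}$ in $[0,1]^d$, one for each $j\ge3$. Tile the $j$th cube with $N_j=2^{jd}$ bumps of side $\sigma_j=2^{-j}j^{-2}$ and height $\eta_j=c_0\sigma_j^s/2$. Together these arms form one Bernoulli bandit family, with $v_\theta=0$.

Given $T\ge2$, use the arms of level $j=3+\lceil(\log_2T)/(2s+d)\rceil$. Then $8\eta_j^2T/N_j\le2$. By (14) and (15), some $\theta^i$ has
$$\mathbb E_i\mathcal R(T)\ge c\,\eta_jT\ge cT^a(\log T)^{-2s}.\qquad∎$$

## I. Proofs of the Corollaries

**Corollary 1.** In the stated range, $\lambda(T)\le C\log(1/\delta)$. Combine Propositions 3 and 4(i) with the trivial bound $\mathcal R(T)\le T$. ∎

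**Corollary 2.** The algorithm does not depend on $s$, and $a\to1/2$ as $s\to\infty$. Apply Proposition 3 for each integer $s$. ∎

**Corollary 3.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Put $\varphi_*(y)=\inf_{\|b\|_\infty\le B}\varphi(y-b)$ and $\varepsilon=\int\varphi_*>0$. Let $\bar r_\theta(x,u)$ be the mean one-step reward. The operator
$$(\mathcal Tv)(x)=\max_u\Big\{\bar r_\theta(x,u)+\int v(y)\big[\varphi(y-F_\theta(x,u))-\varphi_*(y)\big]dy\Big\}$$
maps the measurable functions with values in $[0,1/\varepsilon]$ into themselves, and it is a $(1-\varepsilon)$-contraction. Its fixed point solves (2) with $J(\theta)=\int v\varphi_*$ and $H=1/\varepsilon$.

For $f$ with values in $[0,1]$, we have $P_\theta^zf=(f*\varphi)(F_\theta(x,u))$. Every derivative of $f*\varphi$ is bounded by a constant that does not depend on $f$, so the chain rule gives Assumption 2(i). Assumption 2(ii) follows from the bound $\|F_\theta-F_{\theta'}\|_\infty\le dB\|\theta-\theta'\|_\infty^{s\wedge1}$ and the integrability of $y\mapsto\sup_{\|b\|_\infty\le B}\|\nabla\varphi(y-b)\|_1$. ∎
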